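# Oversampled Barycentric Spanners for Univariate Polynomial Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A barycentric spanner writes every decision as a combination of a few sampled decisions, with coefficients in $[-1,1]$. For polynomial features of degree $n$ it has $n+1$ points, and it is minimax in a regression problem where an adversary distributes the noise variance. We ask how far the coefficient bound falls when more points are allowed. For every $n\ge1$, a single extra point lowers the optimal bound from $1$ to a number in $(2/\pi,2/3]$. Progress then stalls: with $m$ further points, $\sqrt n\ll m\ll n$, the optimal bound is $2/\pi-(1+o(1))m/n$. With $N\gg n$ points it is asymptotic to $\mathscr Cn/N$, where $\mathscr C=0.5409\ldots$ is the Hörmander–Bernhardsson constant. All lower bounds hold for arbitrary points. In the regression problem, one extra sample therefore removes at least $5/9$ of the minimax risk, whatever the degree. An average of two leave-one-out interpolants achieves this reduction, whereas least squares removes only a fraction $O(1/n)$.

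## Introduction

### Background

A learner who has measured a linear function at a few decisions can predict it elsewhere by combining the measurements linearly. The size of the coefficients determines how much noise reaches the prediction. Awerbuch and Kleinberg (2008) used this observation in bandit optimization. They explored on a *barycentric spanner*: $d$ points of a decision set $D\subset\mathbb R^d$ that generate all of $D$ with coefficients in $[-1,1]$.

Amballa, Gupta, and Bhat (2021) studied the decision set formed by polynomial features of degree $n$, and characterized its unique spanner with $n+1$ points. These are the Gauss–Lobatto points, whose extremal property goes back to Fejér (1932). They also proved that a barycentric spanner is a minimax training set against an adversary who divides a variance budget among the samples. Their learner takes exactly as many samples as there are parameters. This leaves open what one more sample is worth.

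### Spanners with More Points

For a general decision set, it is worth very little. On the standard simplex in $\mathbb R^d$, any $N$ points need coefficients of size at least $d/N$. Repeating a barycentric spanner gives the bound $1/\lfloor N/d\rfloor$ on every compact set. Building on Hazan and Karnin (2016), Bhaskara, Mahabadi, and Vakilian (2023) obtain essentially the bound $\sqrt{d/(N-d+1)}$, even for the Euclidean norm of the coefficients. Neither bound is below $1$ when $N<2d$.

### Extremal Problems for Polynomials

By duality, our question asks for the best inequality of the form $\|q\|_\infty\le C\sum_j|q(x_j)|$, with the nodes $x_j$ free. When the sum is replaced by an integral over the circle, this is a classical problem about Nikolskii's inequality (Taikov 1965; Gorbachev 2005). Its limiting constant was studied by Hörmander and Bernhardsson (1993), and recently characterized by Bondarenko et al. (2025) and Littmann (2026).

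Optimization over nodes has mostly concerned the Lebesgue constant of interpolation, which measures the $\ell_1$ norm of the coefficients (Erdős 1961; de Boor and Pinkus 1978; Tao 2026). We know of no earlier determination of the optimal $\ell_\infty$ bound under oversampling.

### Present Work

Our contributions are the following.

1. We show that $n+2$ Chebyshev–Lobatto points give the coefficient bound $2/3$ for every $n\ge1$, and that no $n+2$ points reach $2/\pi=0.6366\ldots$.
2. We show that $2/\pi$ is the exact limit when the number of extra points tends to infinity but is $o(n)$. We also find the sharp rate at which the bound then starts to decrease.
3. We identify the limit under heavy oversampling, and bound the intermediate range within a factor $1.18$ asymptotically.
4. We show that these bounds give the value of the adversarial regression problem over all prediction rules. Least squares misses this value by a constant factor on every design.

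## Oversampled Barycentric Spanners

### Notations and Definitions

For $n\ge1$, let $f_n(x)=[1,x,\dots,x^n]^{\mathrm T}$ and $D_n=\{f_n(x):x\in[-1,1]\}$. An affine change of variable transfers all results to any other interval. Let $\mathcal P_n$ be the real polynomials of degree at most $n$. We write $\|\cdot\|$ for the supremum norm, taken on $[-1,1]$ for algebraic polynomials and on $\mathbb R$ for trigonometric ones.

A *design* $X$ of size $N$ is a list of $N$ nodes $x_j\in[-1,1]$, with repetitions allowed. Its *coefficient bound* is
$$C_n(X)=\max_{x\in[-1,1]}\ \min\Big\{\|c\|_\infty:\ \sum_jc_jf_n(x_j)=f_n(x)\Big\},\tag{1}$$
which is infinite if there are fewer than $n+1$ distinct nodes. Computing the support function of the convex set $\sum_j[-1,1]f_n(x_j)$ gives
$$C_n(X)=\max_{0\ne q\in\mathcal P_n}\frac{\|q\|}{\sum_j|q(x_j)|}.\tag{2}$$
Thus adding nodes never increases $C_n$, and $1/C_n$ is continuous in the nodes. We define $\beta(n,N)$ as the minimum of $C_n(X)$ over designs of size $N$. The barycentric spanner attains $\beta(n,n+1)=1$.

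The *Chebyshev–Lobatto design* of size $M+1$ has the nodes $\cos(j\pi/M)$, $j=0,\dots,M$.

### Main Results

All proofs appear in the supplementary material. The first result concerns one extra point.

**Theorem 1.** *For every $n\ge1$,*
$$\frac2\pi<\beta(n,n+2)\le\frac23 .$$
*The Chebyshev–Lobatto design of size $n+2$ has coefficient bound exactly $2/3$.*

The second result describes the effect of the next $o(n)$ points.

**Theorem 2.** *Let $n\to\infty$, and let $m=m(n)\ge1$ satisfy $m/n\to0$.*

1. *We have $\beta(n,n+2+m)\ge\dfrac2\pi-(1+o(1))\dfrac mn$.*
2. *If $m\to\infty$, then $\beta(n,n+2+m)\to\dfrac2\pi$.*
3. *If $m/\sqrt n\to\infty$, then $\beta(n,n+2+m)=\dfrac2\pi-(1+o(1))\dfrac mn$.*

Let $\mathscr C=0.5409288\ldots$ be the least constant such that $|F(0)|\le\mathscr C\int_{\mathbb R}|F|$ for all integrable entire functions $F$ of exponential type at most $\pi$.

**Theorem 3.** *If $n\to\infty$ and $N-n\to\infty$, then*
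$$\mathscr C-o(1)\le\frac Nn\,\beta(n,N)\le\frac2\pi+o(1).$$
*The middle expression tends to $2/\pi$ if $N/n\to1$, and to $\mathscr C$ if $N/n\to\infty$.*

The lower bounds in Theorems 1 and 2 rest on the next proposition. It compares the highest arch of a real-rooted trigonometric polynomial with an arch of the sine function.

**Proposition 1.** *Let $S$ be a real trigonometric polynomial of degree $M\ge1$ with $2M$ distinct real zeros per period and $\|S\|=1$. Let $a<b$ be consecutive zeros between which $S$ takes the value $1$. Put $h=b-a$, $\Delta=|S'(a)|+|S'(b)|$, and*
$$G_0(\theta)=S(\theta)\Big(\frac1{\theta-a}+\frac1{b-\theta}\Big),\qquad R=\sup_{a<\theta<b}\frac{G_0(\theta)}{\Delta}.$$

1. *There is $\theta\in(a,b)$ with $G_0(\theta)\ge2\Delta/\pi$.*
2. *If $R\to2/\pi$ along a sequence of such polynomials, then $S(a+ht)\to\sin\pi t$ uniformly on $[0,1]$.*
3. *If $S$ is odd and $a=0$, then $S'(0)\ge|S'(b)|$ and $S'(0)\ge\pi/h$.*

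### Discussion

The first extra point creates a linear relation among the sampled feature vectors. On the Chebyshev–Lobatto design, this relation has alternating coefficients of equal size, except at the two ends. Adding a multiple of it spreads one large coefficient over all the nodes. It cannot, however, reduce two adjacent coefficients of the same sign simultaneously. Midway between two central nodes there are two such coefficients, each close to $2/\pi$. Proposition 1 shows that no placement of the nodes avoids this obstruction.

Several tools in the proofs are borrowed. Comparing a nodal polynomial with a sinusoid is a strategy from the study of Lebesgue constants (Erdős 1961; Tao 2026). The analytic change of variable in Proposition 1 comes from the theory of comb functions (see Eremenko and Yuditskii 2012). The concavity property of Pick functions used there is classical (Donoghue 1974). Lowering the norm of a Dirichlet kernel by adding higher frequencies is an idea found in Taikov (1965).

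Theorem 3 uses one published estimate. Let $\kappa_n$ be the least constant such that $\|U\|\le\frac{\kappa_n}{\pi}\int_{-\pi}^{\pi}|U|$ for all trigonometric polynomials $U$ of degree at most $n$. Gorbachev (2005) proved that
$$\mathscr Cn\le\kappa_n\le\mathscr C(n+1).\tag{3}$$

## Linear Regression: Adversarial Setting

### Problem Setting and Main Result

We extend the problem of Amballa, Gupta, and Bhat (2021) to $N$ samples. The learner announces a design and a prediction rule. The adversary chooses a target $g\in\mathcal P_n$, a test point $x$, and independent centered noise variables $\epsilon_j$ whose variances sum to at most $\sigma^2$. The learner observes $y_j=g(x_j)+\epsilon_j$ and suffers the risk $\mathbb E[\hat g(x)-g(x)]^2$. Averaging over several test points would not help the adversary.

Call a rule a *linear polynomial fit* if $\hat g=\sum_jy_jq_j$ for fixed $q_j\in\mathcal P_n$. Ordinary least squares and least squares with fixed weights are examples.

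**Proposition 2.** *The minimax risk over all designs of size $N\ge n+1$ and all prediction rules is $\sigma^2\beta(n,N)^2$. On every design of size $N$, every linear polynomial fit has worst-case risk at least $\sigma^2(n+1)^2/N^2$.*

Throughout the range of Theorem 3, the minimax risk is therefore asymptotically between $\mathscr C^2=0.292\ldots$ and $4/\pi^2=0.405\ldots$ times this lower bound for least squares.

The rule behind Theorem 1 is explicit. On the Chebyshev–Lobatto design of size $n+2$, let $I_j\in\mathcal P_n$ interpolate all observations except the one at $x_j$. Between $x_i$ and $x_{i+1}$, predict
$$\hat g(x)=\tfrac12I_i(x)+\tfrac12I_{i+1}(x).\tag{4}$$
In the two outermost gaps, use instead the weight $1/3$ for the interpolant that omits the endpoint, and $2/3$ for the other. This piecewise polynomial predictor has worst-case risk $4\sigma^2/9$.

### Numerical Illustration

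Table 1 evaluates our bounds for $n=9$ and $\sigma=0.1$, the parameters used by Amballa, Gupta, and Bhat (2021). By Proposition 2, least squares needs at least 15 samples to match what rule (4) achieves with 11.

| Samples | Design and rule | Worst-case risk |
|---|---|---|
| 10 | Barycentric spanner, interpolation | $0.01$ |
| 11 | Any design, least squares | $\ge0.00826$ |
| 11 | Chebyshev–Lobatto design, rule (4) | $0.00444\ldots$ |
| 11 | Any design, any rule | $>0.00405$ |

Table 1: Proved values and bounds for degree 9.

## Conclusions

For polynomial features, the first point added to a barycentric spanner's budget lowers the optimal coefficient bound by at least one third. With $o(n)$ further points the best attainable limit is $2/\pi$, and heavy oversampling is governed by the Hörmander–Bernhardsson constant. We have not determined the exact value of $\beta(n,n+2)$ within $(2/\pi,2/3]$ for general $n$, nor the exact asymptotics when $N/n$ tends to a finite number greater than one.

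# Supplementary Material

## Proofs

We repeatedly use Bernstein's inequality: a trigonometric polynomial $U$ of degree at most $k$ satisfies $\|U'\|\le k\|U\|$. The same inequality holds in $L^1$, and $|U(z)|\le\|U\|e^{k|\operatorname{Im}z|}$ for complex $z$.

Call a design *standard* if its nodes are distinct and include $\pm1$. By (2), stretching the convex hull of a design onto $[-1,1]$ does not increase $C_n$. Together with continuity, this shows that $\beta(n,N)$ is the infimum of $C_n$ over standard designs.

Write a standard design of size $n+2+m$, $m\ge0$, as
$$x_j=\cos\theta_j,\qquad0=\theta_0<\dots<\theta_M=\pi,\qquad M=n+1+m.$$
Let $\omega$ be a nonzero real multiple of $\prod_j(x-x_j)$.

**Lemma 1.** *If $x$ is not a node, the solutions of $\sum_jc_jf_n(x_j)=f_n(x)$ are exactly*
$$c_j=\frac1{\omega'(x_j)}\Big(\frac{\omega(x)}{x-x_j}-\rho(x_j)\Big),\qquad\rho\in\mathcal P_m.\tag{5}$$

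*Proof.* The choice $\rho=0$ is Lagrange's formula. For $q\in\mathcal P_n$, the sum $\sum_jq(x_j)\rho(x_j)/\omega'(x_j)$ is a multiple of the coefficient of $x^M$ in $q\rho$, so it vanishes. The vectors $(\rho(x_j)/\omega'(x_j))_j$ thus solve the homogeneous system. They form a space of dimension $m+1$, which is the dimension of its kernel. □

We record some consequences. The function $S(\theta)=\omega(\cos\theta)/\sin\theta$ is an odd trigonometric polynomial of degree $M$. Its $2M$ zeros on the circle are the points $\pm\theta_j$, and
$$|\omega'(x_j)|=|S'(\theta_j)|\quad(0<j<M),\qquad|\omega'(x_j)|=2|S'(\theta_j)|\quad(j=0,M).\tag{6}$$
For distinct $\theta,\phi\in[0,\pi]$,
$$\frac{\sin\theta}{\cos\theta-\cos\phi}=\frac12\Big(\cot\frac{\phi-\theta}2-\cot\frac{\phi+\theta}2\Big),\qquad
\Big|\frac{\sin\theta}{\cos\theta-\cos\phi}\Big|\le\frac1{|\sin\frac{\phi-\theta}2|}\le\frac\pi{|\phi-\theta|}.\tag{7}$$
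The first inequality follows from $\sin\theta\le\sin\theta+\sin\phi\le2\sin\frac{\theta+\phi}2$.

Consider a gap $(a,b)=(\theta_i,\theta_{i+1})$ of length $h$. We call it *interior* if $0<a$ and $b<\pi$. For $x_{i+1}<x<x_i$, set
$$G(x)=|\omega(x)|\Big(\frac1{x_i-x}+\frac1{x-x_{i+1}}\Big).$$
Let $\rho_x$ minimize $\|c\|_\infty$ in (5). Subtract the expressions for $c_i\omega'(x_i)$ and $c_{i+1}\omega'(x_{i+1})$, and apply Bernstein's inequality to $\rho_x(\cos\theta)$. This gives
$$C_n(X)\big(|\omega'(x_i)|+|\omega'(x_{i+1})|\big)\ge G(x)-hm\|\rho_x\|.\tag{8}$$

Finally, for $a<\theta<b$,
$$G(\cos\theta)>|S(\theta)|\Big(\frac1{\theta-a}+\frac1{b-\theta}\Big).\tag{9}$$
Indeed, the difference is $|S(\theta)|(e(b)-e(a))$, where
$$e(s)=\frac{\sin\theta}{\cos\theta-\cos s}-\frac1{s-\theta}$$
has a removable singularity at $\theta$. For $s\ne\theta$, strict concavity of the sine gives $|\cos\theta-\cos s|>|s-\theta|\sqrt{\sin\theta\sin s}$. This is the inequality $e'(s)>0$.

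### Proof of Theorem 1

*Upper bound.* For a Chebyshev–Lobatto design of size $M+1$, take $S(\theta)=\sin M\theta$. After rescaling $\rho$, equations (5) and (6) become
$$|c_j|=\gamma_j|u_j-\rho(x_j)|,\qquad u_j=\frac{|\omega(x)|}{M(x-x_j)},\qquad\rho\in\mathcal P_{M-n-1},\tag{10}$$
where $\gamma_0=\gamma_M=1/2$ and all other $\gamma_j$ equal $1$. By (2) and continuity, it suffices to treat points $x$ that are not nodes. If $x_{i+1}<x<x_i$, then $u_i\le u_j\le u_{i+1}$ for every $j$, and $u_{i+1}-u_i=G(x)/M$.

Now let $M=n+1$, so that $\rho$ is a constant. The choice $\rho=u_j$ makes $c_j=0$ and therefore gives the interpolant $I_j$. The choices below thus yield rule (4).

In an interior gap, take $\rho=(u_i+u_{i+1})/2$. Then $\|c\|_\infty\le G(x)/(2M)$, and we must show that $G\le4M/3$. There is no interior gap for $M=2$. For $M=3$ we have $G(x)=4(1-x^2)\le4$.

For $M\ge4$, put $\eta=\pi/(2M)$, let $\mu$ be the midpoint of the gap, and write $x=\cos(\mu+v)$ with $|v|<\eta$. By (7),
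$$G(x)=\sin\eta\,\cos Mv\,\Big[\frac1{\cos v-\cos\eta}+\frac1{\cos\eta-\cos(2\mu+v)}\Big].$$
The quotient $\cos Mv/(\cos v-\cos\eta)$ is a polynomial in $\cos v$ whose zeros are all real and less than $\cos\eta$. It is therefore largest at $v=0$. Also, $5\eta\le2\mu+v\le2\pi-5\eta$. Hence
$$G(x)\le\cot\frac\eta2+\frac{\sin\eta}{\cos\eta-\cos5\eta}=\cot\frac\eta2+\frac1{2(\sin4\eta+\sin2\eta)}.$$
For $M=4$, the right side is $\cot(\pi/16)+1/(2+\sqrt2)=5.320\ldots<16/3$. For $M\ge5$ we have $\eta^2<1/10$. The bounds $s\cot s\le1-s^2/3$ and $\sin s\ge s-s^3/6$ then give
$$\eta G(x)\le2-\frac{\eta^2}6+\frac1{12(1-2\eta^2)}=\frac{25}{12}+\frac{\eta^4}{3(1-2\eta^2)}<2.09<\frac{2\pi}3,$$
as required.

The two end gaps are symmetric, so consider $x=\cos\theta$ with $0<\theta<\theta_1$. Here $G$ is a polynomial whose zeros are all real and less than $x_1$. Thus $G(x)\le G(1)=2M$, that is, $u_1-u_0\le2$. Since $\theta_1\le\pi/2$, equation (7) gives
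$$u_1\le\frac{\sin M(\theta_1-\theta)}{2M}\cot\frac{\theta_1-\theta}2\le1.$$
Take $\rho=(u_0+2u_1)/3$, which is at most $2/3$ because $u_0<0$. Then $|c_0|=(u_1-u_0)/3\le2/3$. For $j\ge1$ we have $0<u_j\le u_1$, so
$$-\tfrac23\le u_j-\rho\le\tfrac13(u_1-u_0)\le\tfrac23.$$
This proves $C_n(X)\le2/3$. Letting $x\to1$ in (8) gives $3M\,C_n(X)\ge2M$, so equality holds.

*Lower bound.* An optimal design of size $n+2$ has distinct nodes. Otherwise it would have at most $n+1$ distinct nodes. With fewer than $n+1$ we have $C_n=\infty$. With exactly $n+1$, some node is unrepeated, and its Lagrange polynomial gives $C_n\ge1$ in (2).

We may therefore take an optimal design that is standard. Normalize $\omega$ so that $\|S\|=1$ and $S$ takes the value $1$ in a gap $(a,b)\subset(0,\pi)$. We use (8) with $m=0$.

If this gap is interior, then (6), (8), (9) and part 1 of Proposition 1 give $C_n(X)>2/\pi$. Otherwise, reflecting the design if necessary, we have $a=0$ and $b<\pi$. Letting $x\to1$ in (8) and using part 3 gives
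$$C_n(X)\ge\frac{2S'(0)}{2S'(0)+|S'(b)|}\ge\frac23.\qquad\square$$

### Proof of Theorem 2

We use the normalized Fejér kernel
$$F_l(u)=\Big(\frac{\sin(lu/2)}{l\sin(u/2)}\Big)^2.$$
It has degree $l-1$ and satisfies $F_l(0)=1$ and $0\le F_l(u)\le\min\{1,\pi^2/(lu)^2\}$ for $|u|\le\pi$.

**Part 1.** Put $\delta=m/n$. It suffices to prove the bound along any sequence of standard designs with $C=C_n(X)\le2/\pi$.

Let $Z$ be the zero set of $S$ on the circle, and measure distances to its points along the circle. If $U$ is a real trigonometric polynomial of degree at most $n$, then $U(\theta)+U(-\theta)=q(\cos\theta)$ for some $q\in\mathcal P_n$. So (2) gives, for every $\phi$,
$$|U(\phi)+U(-\phi)|\le2\sum_{\zeta\in Z}|U(\zeta)|.\tag{11}$$

*Step 1: filling long gaps.* Let $r=\delta^{-2/3}/n$, so that $mr\to0$ and $nr\to\infty$. Take a maximal set $E\subset[0,\pi]$ whose points are at distance at least $r$ from one another and from all $\theta_j$. Apply (11) to $U=F_n(\cdot-\phi)$ and sum over $\phi\in E$. Since $\sum_{\phi\in E}|\zeta-\phi|^{-2}=O(r^{-2})$ for each $\zeta\in Z$, we obtain
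$$|E|=O\big(M/(nr)^2\big)=O(m\delta^{1/3}).$$
Adding the nodes $\cos\phi$, $\phi\in E$, multiplies $m$ by $1+o(1)$ and does not increase $C$. We work with the enlarged design from now on. Every point of $[0,\pi]$ is then at distance less than $r$ from some $\theta_j$.

Normalize the new $S$ so that $\|S\|=S(\theta^*)=1$, with $\theta^*$ in a gap $(a,b)\subset(0,\pi)$ of length $h$ and midpoint $\mu$.

*Step 2: bounding $\rho_x$.* Let $x=\cos\theta$ be any point other than a node, and let $|\rho_x(\cos\cdot)|$ attain its maximum at $\phi\in[0,\pi]$. On the side of $\phi$ facing $\pi/2$, there is a $\theta_j$ at a distance in $(0,2r)$, and another at a distance in $(4r,6r)$. For large $n$ both lie in $(0,\pi)$, and one of them satisfies $|\theta_j-\theta|\ge r$. For this node, (5)–(7) and Bernstein's inequality give
$$(1-6mr)\|\rho_x\|\le|\rho_x(x_j)|\le C|S'(\theta_j)|+\frac\pi r\le\frac{2M}\pi+\frac\pi r.$$
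Thus $\|\rho_x\|\le B$, where $B=(2/\pi+o(1))M$ does not depend on $x$.

*Step 3: the highest arch has length of order $1/M$.* The polynomial $S$ is a constant multiple of $\prod_{\zeta\in Z}\sin\frac{\theta-\zeta}2$. Differentiating its logarithm twice at $\theta^*$ gives
$$\sum_{\zeta\in Z}|\zeta-\theta^*|^{-2}\le\sum_{\zeta\in Z}\frac1{4\sin^2\frac{\theta^*-\zeta}2}=-S''(\theta^*)\le M^2.$$
Since $|\zeta-\mu|\ge h/2$, we have $|\zeta-\theta^*|\le2|\zeta-\mu|$. Hence (11) implies
$$|U(\mu)+U(-\mu)|\le8M^2\max_{\zeta\in Z}|\zeta-\mu|^2|U(\zeta)|.\tag{12}$$
The choice $U=F_n(\cdot-\mu)^2$ yields $1\le32\pi^4M^2/(n^4h^2)$, so $h=O(1/M)$. Bernstein's inequality gives $h\ge2/M$. In particular, $h^2mB=O(\delta)$.

*Step 4: the highest arch is almost a sine arch.* Suppose $a=0$. Letting $x\to1$ in (8), and using (6) and part 3 of Proposition 1, we obtain
$$C\ge\frac23-\frac{h^2mB}{3\pi}.$$
For large $n$ this contradicts $C\le2/\pi$. The case $b=\pi$ is symmetric, so the gap is interior.

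In the notation of Proposition 1, (8) and (9) give $C\Delta\ge R\Delta-hmB$. Also, $R\Delta\ge G_0(\theta^*)\ge4/h$. Therefore
$$C\ge R\Big(1-\frac{h^2mB}4\Big).\tag{13}$$
Since $R\ge2/\pi\ge C$, it follows that $R\to2/\pi$. By part 2 of Proposition 1, $S(a+ht)\to\sin\pi t$ on $[0,1]$. These entire functions of $t$ are bounded by $e^{hM|\operatorname{Im}t|}$, with $hM$ bounded. By Vitali's theorem, the convergence is uniform on every bounded interval.

*Step 5: $\limsup hn\le\pi$.* Otherwise, pass to a subsequence on which $hn\to\tau\in(\pi,\infty)$. Put $k=\lfloor\pi/h\rfloor$ and $l=\lfloor(n-k)/2\rfloor$. Then $kh\to\pi$, and $l/n$ has a positive limit. We apply (12) to
$$U(\theta)=\sin\big(k(\theta-a)\big)\,F_l(\theta-\mu)^2,$$
which has degree at most $n$.

Fix $K\ge1$. At zeros $\zeta=a+ht$ with $|\zeta-\mu|\le Kh$, Step 4 gives $\sin(kht)=S(\zeta)+o(1)=o(1)$, uniformly. At all other zeros,
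$$M^2|\zeta-\mu|^2|U(\zeta)|\le\frac{\pi^4M^2}{l^4K^2h^2}=O(K^{-2}).$$
As $K$ is arbitrary, the right side of (12) tends to zero.

The left side is at least $\sin(kh/2)-F_l(2\mu)^2$, and $\sin(kh/2)\to1$. The kernel $F_l$ decreases on $[0,2\pi/l]$ and is at most $1/4$ on $[2\pi/l,\pi]$. Since $2\mu\in[h,2\pi-h]$ and $lh$ has a positive limit, $F_l(2\mu)$ stays bounded away from $1$. This is a contradiction.

Substituting $R\ge2/\pi$, $h\le(\pi+o(1))/n$ and $B=(2/\pi+o(1))n$ in (13) proves part 1.

**Part 2.** Start from a Chebyshev–Lobatto design with $M=n+1+k$, $k\ge0$, and let $1\le L<M/2$ be an integer. Use four copies of each node with $j\le L+1$ or $j\ge M-L-1$. The resulting size is at most $n+2+k+6(L+2)$. Let $x=\cos\theta$ be a point other than a node.

If $\theta$ is within $L\pi/M$ of $0$ or $\pi$, take $\rho=0$ in (10). By (7),
$$|u_j|\le\frac{|\sin M(\theta-\theta_j)|}{M|\sin\frac{\theta-\theta_j}2|}\le\min\Big\{2,\frac\pi{M|\theta-\theta_j|}\Big\}.$$
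After each coefficient is shared equally among the copies of its node, all coefficients are at most $1/2$.

For the remaining $\theta$, write $\theta=\pi(i+t)/M$ with $i$ an integer and $0<t<1$. By (7), uniformly in $j$ and $\theta$,
$$u_j=v_j+O(1/L),\qquad v_j=\frac{\sin\pi t}{\pi(j-i-t)}.\tag{14}$$
The constant $\rho_0=(v_i+v_{i+1})/2$ satisfies, for every $j$,
$$|v_j-\rho_0|\le H(t):=\frac{\sin\pi t}{2\pi t(1-t)}=\frac2\pi\prod_{s\ge1}\Big(1-\frac{(2t-1)^2}{(2s+1)^2}\Big)\le\frac2\pi.\tag{15}$$
Taking $k=0$ and $L=\lfloor m/6\rfloor-2$ gives $\beta(n,n+2+m)\le2/\pi+O(1/m)$. Together with part 1, this proves part 2.

**Part 3.** Use the same design with $L=\lfloor\sqrt n\rfloor$ and $k=m-6(L+2)$. With $\delta=m/n$, we have $k/M\sim\delta$ and $1/L=o(\delta)$. Only the angles covered by (14) need a better choice of $\rho$, and the error in (14) is now $o(\delta)$.

Fix $0<\varepsilon<1/10$. As a function of $t$, the constant $\rho_0$ is continuous and vanishes at $1/2$. If $|\rho_0|>\varepsilon$, then (15) shows that $H(t)$ is below $2/\pi$ by a positive amount depending only on $\varepsilon$. In this case $\rho=\rho_0$ suffices.

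Suppose that $|\rho_0|\le\varepsilon$. By symmetry, assume that the midpoint $\mu$ of the gap is at most $\pi/2$. Note that $k\mu\ge\pi kL/M\to\infty$. Choose $\phi\in[\mu,\mu+\pi/k)$ with $\cos k\phi=0$, and put
$$\lambda=\frac{1+\cos\phi}{1+\cos\mu}\le1,\qquad Q(y)=\pm T_k\big(\lambda(1+y)-1\big),$$
where $T_k$ is the Chebyshev polynomial. Then $\|Q\|\le1$ and $Q(\cos\mu)=0$. With the appropriate sign, the derivative of $Q(\cos\cdot)$ at $\mu$ equals $\lambda k\sin\mu/\sin\phi=(1+o(1))k$. Taylor's formula and Bernstein's inequality give
$$Q(x_{i+1})=\frac{\pi\delta}2+o(\delta),\qquad Q(x_i)=-\frac{\pi\delta}2+o(\delta),\qquad|Q(x_j)|\le\frac{\pi k}M\Big|j-i-\frac12\Big|.$$

Take $\rho=\rho_0+(2/\pi-3\varepsilon)Q$. There are three kinds of index.

- If $j\in\{i,i+1\}$, then $|v_j-\rho(x_j)|=H(t)-(1-3\pi\varepsilon/2)\delta+o(\delta)$.
- If $|v_j|\le\varepsilon$, then $|v_j-\rho(x_j)|\le2/\pi-\varepsilon$.
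- Otherwise $1\le|j-i-t|\le1/(\pi\varepsilon)$. Then $Q(x_j)=o(1)$, and $|v_j-\rho(x_j)|\le1/\pi+\varepsilon+o(1)$.

These estimates are uniform in $\theta$. Hence
$$\beta(n,n+2+m)\le\frac2\pi-\Big(1-\frac{3\pi\varepsilon}2\Big)\delta+o(\delta).$$
Letting $\varepsilon\to0$ and using part 1 completes the proof. □

### Proof of Theorem 3

*Lower bound.* Choose a real trigonometric polynomial $U$ of degree at most $n$ with $U(0)=1$ and $\int_{-\pi}^\pi|U|=\pi/\kappa_n$. For any design $x_j=\cos\theta_j$ of size $N$, apply (2) to $q(\cos\theta)=U(\theta-\phi)+U(-\theta-\phi)$. Evaluating at $\theta=\phi$ gives
$$1+U(-2\phi)\le C_n(X)\sum_j\big(|U(\theta_j-\phi)|+|U(-\theta_j-\phi)|\big).$$
Integrating over a period in $\phi$ and using (3), we get $N\,C_n(X)\ge\kappa_n-\frac12\ge\mathscr Cn-\frac12$.

*Reduction of the upper bounds to the circle.* Theorem 2 settles the case $N/n\to1$. Passing to subsequences, we may assume $N/n\ge1+c$ for some $c>0$. Fix a small $\varepsilon>0$ with $(1+\varepsilon)^2<1+c$, and put
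$$l=\lceil\varepsilon n\rceil,\qquad\nu=n+l,\qquad M=\lfloor N/(1+\varepsilon)\rfloor,\qquad\theta_j=j\pi/M.$$
Then $\nu\le M$ for large $n$. Suppose that all trigonometric polynomials of degree less than $\nu$ satisfy
$$\|U\|\le\Lambda\sum_{j=0}^{2M-1}|U(\theta_j)|.\tag{16}$$
For $q\in\mathcal P_n$ and $\phi\in[0,\pi]$, the choice $U(\theta)=q(\cos\theta)F_l(\theta-\phi)$ gives
$$|q(\cos\phi)|\le\Lambda\sum_{j=0}^M|q(\cos\theta_j)|\big[F_l(\theta_j-\phi)+F_l(\theta_j+\phi)\big].$$
The bracket is always at most $2$. It is at most $1+\pi^2/(l\varepsilon)^2$ when $\varepsilon\le\theta_j\le\pi-\varepsilon$.

Use the nodes in this range once and the others twice. This takes at most $M+3+2\varepsilon M/\pi$ nodes, which is at most $N$ for large $n$. Hence $\beta(n,N)\le(1+o(1))\Lambda$.

We have $\nu/M\sim(1+\varepsilon)^2n/N$, and $\varepsilon$ is arbitrarily small. It therefore remains to prove (16) with $\Lambda=2\nu/(\pi M)$ in general, and with $\Lambda=(\mathscr C+o(1))\nu/M$ when $N/n\to\infty$.

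*The constant $2/\pi$.* We first claim that
$$\Big|\frac{\sin s}s-\frac4{\pi^2}\cos s\Big|\le\frac2\pi\qquad(s\in\mathbb R).\tag{17}$$
For $|s|\ge\pi$, the left side is at most $(\pi^{-2}+16\pi^{-4})^{1/2}<2/\pi$. For $0<s<\pi$, the expression inside the absolute value is at least $-4/\pi^2$. Its upper bound follows from the Cauchy–Schwarz inequality:
$$\frac{\pi^2}4\le\int_0^\infty\frac{dv}{1+2v\cos s+v^2}\int_0^\infty\frac{1+2v\cos s+v^2}{(1+v^2)^2}\,dv=\frac s{\sin s}\Big(\frac\pi2+\cos s\Big).$$
Evenness and continuity complete the proof of (17).

The kernel
$$K(u)=\sin(\nu u)\cot\frac u2-\frac{8\nu}{\pi^2}\cos\nu u$$
has degree $\nu$, and its Fourier coefficients of order less than $\nu$ equal $1$. For $|u|\le\pi$, the factor $(u/2)\cot(u/2)$ lies in $[0,1]$. So $K(u)/(2\nu)$ is a convex combination of $-4\pi^{-2}\cos\nu u$ and the expression inside (17) at $s=\nu u$. Thus $\|K\|\le4\nu/\pi$.

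The rectangle rule with $2M$ points is exact in degree less than $2M$. Therefore
$$U(\phi)=\frac1{2M}\sum_{j=0}^{2M-1}U(\theta_j)K(\theta_j-\phi),$$
which proves (16) with $\Lambda=2\nu/(\pi M)$.

*The constant $\mathscr C$.* On the interval $J_j$ of length $\pi/M$ centered at $\theta_j$,
$$\int_{J_j}|U|\le\frac\pi M|U(\theta_j)|+\frac\pi{2M}\int_{J_j}|U'|.$$
Summing and using Bernstein's inequality in $L^1$ gives
$$\Big(1-\frac{\pi\nu}{2M}\Big)\int_{-\pi}^\pi|U|\le\frac\pi M\sum_{j=0}^{2M-1}|U(\theta_j)|.$$
If $N/n\to\infty$, then $\nu/M\to0$, and (3) yields (16) with $\Lambda=(\mathscr C+o(1))\nu/M$. □

### Proof of Proposition 1

*A change of variable.* By Rolle's theorem and a count of zeros, all complex zeros of $S'$ are real and simple, with exactly one in each gap. Let $\theta^*$ be the one in $(a,b)$. The functions
$$\operatorname{sgn}(\theta-\theta^*)\sqrt{1-S(\theta)}\qquad\text{and}\qquad\operatorname{sgn}(t-\tfrac12)\sqrt{1-\sin\pi t}$$
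are analytic with positive derivative near $[a,b]$ and $[0,1]$, respectively. Both map these intervals onto $[-1,1]$. Hence there is a bijection $\psi:[0,1]\to[a,b]$, analytic near $[0,1]$, with
$$\psi'>0,\qquad S(\psi(t))=\sin\pi t.$$

We claim that $\psi$ extends to a holomorphic self-map of the upper half-plane $\mathbb H$. Write $S(z)=P(e^{iz})$, where $P$ is rational with poles exactly at $0$ and $\infty$. All finite critical values of $P$ lie in $[-1,1]$. Thus, for $\Omega=\mathbb C\setminus[-1,1]$, the map $S:S^{-1}(\Omega)\to\Omega$ is a covering.

The function $\sin\pi z$ maps the simply connected domain $\mathbb H$ into $\Omega$. Its local lift $\psi$ therefore extends to all of $\mathbb H$. The image of the extension avoids $\mathbb R$, because $S(\mathbb R)\subset[-1,1]$. The image is connected, and it meets $\mathbb H$ because $\psi'>0$. This proves the claim.

*Concavity.* By the Nevanlinna representation,
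$$\psi'(t)=\alpha+\int\frac{d\xi(s)}{(s-t)^2}\qquad(0\le t\le1),$$
where $\alpha\ge0$ and $\xi$ is a positive measure with no mass near $[0,1]$. The Cauchy–Schwarz inequality gives $3(\psi'')^2\le2\psi'\psi'''$. Equivalently, $w=(\psi')^{-1/2}$ is concave on $[0,1]$.

Put $w_0=w(0)$ and $w_1=w(1)$. Differentiating $S(\psi(t))=\sin\pi t$ gives $S'(a)=\pi w_0^2$ and $|S'(b)|=\pi w_1^2$.

*Part 3.* If $S$ is odd and $a=0$, then $\psi$ is odd near $0$, so $w'(0)=0$. By concavity, $w$ is nonincreasing. Hence $w_1\le w_0$ and $h=\int_0^1w^{-2}\ge w_0^{-2}$. These are the two assertions.

*Part 1.* For $0<t<1$,
$$\frac{G_0(\psi(t))}\Delta=\frac{\sin\pi t}{\pi(w_0^2+w_1^2)}\left[\Big(\int_0^tw^{-2}\Big)^{-1}+\Big(\int_t^1w^{-2}\Big)^{-1}\right].\tag{18}$$
The right side is unchanged when $w$ is multiplied by a positive constant. From now on we normalize $w_0+w_1=1$.

Concavity gives $w\ge\ell$, where $\ell(t)=(1-t)w_0+tw_1$. Direct integration gives
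$$\int_0^t\ell^{-2}=\frac t{w_0\ell(t)},\qquad\int_t^1\ell^{-2}=\frac{1-t}{w_1\ell(t)}.$$
So the bracket in (18) is at least $\ell(t)^2/(t(1-t))$. Choose $t=w_1$, for which $\ell(t)=w_0^2+w_1^2$, and put $v=|w_1-w_0|\in[0,1)$. Then (18) is at least
$$\Phi(v)=\frac2\pi\cdot\frac{1+v^2}{1-v^2}\cos\frac{\pi v}2.$$
We have $\Phi(0)=2/\pi$. For $0<v<1$, convexity gives $y:=\tan(\pi v/4)<v$. Since $\cos(\pi v/2)=(1-y^2)/(1+y^2)$, it follows that $\Phi(v)>2/\pi$. This proves part 1.

*Part 2.* Since also $\Phi(v)\to1$ as $v\to1$, the assumption $R\to2/\pi$ forces $v\to0$. Thus $\ell\to1/2$ uniformly.

At $t=1/2$, each integral in (18) is then at most $2+o(1)$. Their reciprocals sum to at most $\pi(w_0^2+w_1^2)R=1+o(1)$. Hence both integrals tend to $2$. Because $w^{-2}\le\ell^{-2}$, this gives $w^{-2}\to4$ in $L^1[0,1]$. Consequently,
$$\frac{\psi(t)-a}h=\frac{\int_0^tw^{-2}}{\int_0^1w^{-2}}\longrightarrow t$$
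uniformly. The conclusion follows from $S(\psi(t))=\sin\pi t$. □

### Proof of Proposition 2

Fix a design and put $C=C_n(X)$. If $C=\infty$, a nonzero polynomial vanishes at all nodes, and every rule has infinite worst-case risk. Assume that $C<\infty$.

With optimal coefficients $c$ in (1), the rule $\hat g(x)=\sum_jc_jy_j$ is unbiased. Its risk is $\sum_jc_j^2\operatorname{Var}\epsilon_j\le\sigma^2C^2$.

For the converse we restrict to a hardest one-dimensional subfamily, a standard device (see Donoho 1994). By (2), there are $q\in\mathcal P_n$ and $x$ with $\sum_j|q(x_j)|=1$ and $|q(x)|=C$. Let $\epsilon_j\sim\mathcal N(0,\sigma^2|q(x_j)|)$, and let $g=tq$ with prior $t\sim\mathcal N(0,\tau^2)$.

Observations with $q(x_j)=0$ vanish identically. The others contribute total precision $\sum_j|q(x_j)|/\sigma^2=\sigma^{-2}$ for $t$. The Bayes risk at $x$ is therefore $C^2/(\sigma^{-2}+\tau^{-2})$. Letting $\tau\to\infty$ shows that every rule has worst-case risk at least $\sigma^2C^2$. Minimizing over designs proves the first assertion.

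A linear polynomial fit with finite worst-case risk must be unbiased, since the adversary can scale $g$. Thus $q\mapsto\sum_jq(x_j)q_j$ is the identity on $\mathcal P_n$. Taking traces gives $\sum_jq_j(x_j)=n+1$, so $q_j(x_j)\ge(n+1)/N$ for some $j$. An adversary who tests at $x_j$ and puts the entire variance on that sample forces a risk of at least $\sigma^2(n+1)^2/N^2$. □
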